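# Lower Bounds for Randomized Newton-Type Methods for the Linear Monotone Complementarity Problem.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider methods for the linear monotone complementarity problem that access its $n\times n$ matrix $M$ only through products with $M$ or $M^T$ and through linear systems with matrices $D_1+D_2M$ or $D_1+D_2M^T$. The diagonal matrices $D_1,D_2$ may be chosen adaptively and at random. We prove that, in the worst case, every such method needs
$$\Omega\big(n^{1/4}\log^{1/2}(1/\epsilon)/\log^{5/4}n\big)$$
of these operations to find an $\epsilon$-solution, for $\log n\le\log(1/\epsilon)\le\sqrt n/\log^3n$. We also determine, up to a factor depending on $\delta$, the best residual attainable with $k\le n^{1/4-\delta}$ operations. For primal-dual solutions of norm at most one it is of order $1/k$, the rate of a proximal splitting method with a fixed matrix. The hard matrices are positive semi-definite and non-symmetric.

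## 1 Introduction.

This work studies how many Newton systems are needed to solve the Linear Monotone Complementarity Problem (LMCP). Path-following methods reduce the duality gap by a factor $\epsilon$ with $O(\sqrt n\log(1/\epsilon))$ systems [8]. Proximal splitting methods use the fixed matrix $I+M$ and reach a residual $O(1/k)$ after $k$ systems, in any dimension [11, 12].

Sicre and Svaiter [16] combined interior and proximal steps. Their methods use $M$ only through products and through systems in which a diagonal matrix, the sum of a barrier term and a proximal term, is added to it. They proposed looking for more efficient long-step variants. This raises the question of how much can be gained when the diagonal is completely free. In particular, can the number of systems be made polylogarithmic in $n$ and $1/\epsilon$?

We show that it cannot, even with randomization and unlimited computation between systems. We count each product and each right-hand side as one operation, and prove two bounds.

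- For $\log n\le\log(1/\epsilon)\le\sqrt n/\log^3n$, the number of operations is at least the square root of the path-following bound, up to a factor $O(\log^{5/4}n)$ (Theorem 6.2).
- During the first $n^{1/4-\delta}$ operations, no choice of diagonals improves the worst-case rate $1/k$ by more than a factor depending on $\delta$ (Theorem 6.3).

Both hold even if a feasible, well-centered starting pair is supplied. They cover interior point, smoothing, semismooth Newton, pivoting, and splitting methods, provided that these access $M$ in the stated way. The gap between the exponents $1/4$ and $1/2$ is not closed here.

The classical lower bounds for interior point methods concern prescribed search directions or iterates in a neighborhood of a central path [1, 2, 5, 18]. Information-based bounds are known for matrix-vector products [6, 13, 17] and for deterministic methods using a fixed resolvent [14]. These oracles do not allow the change of diagonal on which interior point methods rely. The bounds for proximal and higher-order oracles in [7, 20] use nonlinear data. On the algorithmic side, the factor $\sqrt n$ has been improved under additional structure [9, 19], and randomized solves are used in [9] to choose the diagonal. We know of no earlier lower bound for the LMCP that covers randomized methods with arbitrary diagonals.

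Our problems consist of layers, each hiding a sparse signed vector. A random orthogonal matrix maps the centered modulus of one hidden vector close to the next one. Chains of hidden vectors are standard in lower bounds [4, 20], and likelihood ratios were used for adaptive queries to a planted matrix in [17]. Centering is suggested by the uninformative fixed point of message passing for zero-mean priors [10].

Two difficulties are specific to our setting. Since the data are linear, every answer contains information about every layer, and we must show that this information cannot be amplified. Moreover, a single system traverses all the layers, and we must show that a diagonal fixed in advance cannot carry the signal through many of them.

Section 2 defines the model, and Section 3 constructs the problems. In Section 4 we compare the law of a hidden vector, given the answers, with a product measure. Section 5 bounds the progress made by one system, and Section 6 derives the complexity bounds. Two lemmas on product measures are proved in the Appendix.

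We write $\|\cdot\|$ for the Euclidean and operator norms, $e$ for a vector of ones, $\Pi_H$ for the orthogonal projection on $H$, and $\log$ for the natural logarithm. Moduli and minima of vectors are componentwise. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants. We use the Hoeffding, Chernoff, and Gaussian concentration inequalities in their usual forms [3].

## 2 Newton-Type Methods and the Cayley Transform.

In this section we define the class of methods and rewrite their operations in a form suited to our construction.

Given a positive semi-definite $M\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the LMCP asks for $x$ such that
$$x\ge0,\quad Mx+b\ge0,\quad\langle x,Mx+b\rangle=0.\tag{1}$$
Its natural residual is $R(x)=\|\min(x,Mx+b)\|$. As in [16], an *$\epsilon$-solution* is a pair $(x,y)\ge0$ with $\|Mx+b-y\|\le\epsilon$ and $\langle x,y\rangle\le\epsilon$. Since $\|\min(x,y)\|^2\le\langle x,y\rangle$, an $\epsilon$-solution with $\epsilon\le1$ satisfies
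$$R(x)\le2\sqrt\epsilon.\tag{2}$$

**Definition 2.1.** A *call* specifies real diagonal matrices $D_1,D_2$, a vector $r$, and $M'\in\{M,M^T\}$. It returns $d$ and $M'd$, where
$$(D_1+D_2M')d=r,\tag{3}$$
or reports only that this matrix is singular. A *Newton-type method* receives $b$ and, possibly, a starting pair. Its calls and its output are measurable functions of these data, the previous answers, and a random seed independent of the problem.

Products are obtained with $D_1=I$ and $D_2=0$. After elimination of the dual direction, the Newton systems of [16] have the form (3) with $D_1=\lambda Y+\nu'X$ and $D_2=\lambda X$, in the notation of that paper.

Given $\bar z\in\mathbb R^n$ and a matrix $K$ with $I+K$ non-singular, set
$$M=(I+K)^{-1}(I-K),\qquad b=-(I+K)^{-1}\bar z.\tag{4}$$
Then
$$y=Mx+b\iff x-y=K(x+y)+\bar z.\tag{5}$$
For $f=d+Md$ we have $d-Md=Kf$, so $4\langle d,Md\rangle=\|f\|^2-\|Kf\|^2$. Thus $M$ is positive semi-definite if and only if $\|K\|\le1$. Every LMCP has the form (4), with $K=(I-M)(I+M)^{-1}$. Because
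$$x+y=|x-y|+2\min(x,y),\tag{6}$$
the solutions correspond, through $z=x-y$, to the fixed points of $T(z)=K|z|+\bar z$.

For $\rho\in(0,1]$, let $\mathcal C_n(\rho)$ be the class of problems with $\|K\|\le\rho$ that have a solution satisfying $\|x^*\|^2+\|Mx^*+b\|^2\le1$. The following upper bound is known [11, 12].

**Proposition 2.2.** *On $\mathcal C_n(\rho)$, a point with $R(x)\le\min\{1/k,\rho^{k-1}\}$ can be found by $k$ calls with $D_1=D_2=I$.*

*Proof.* Given $z$, solve $(I+M)x=|z|-b$ and set $y=Mx+b$. Then $x-y=T(z)$, and (6) gives $R(x)\le\|z-T(z)\|/2$. The map $T$ is $\rho$-Lipschitz and has a fixed point $z^*$ with $\|z^*\|\le1$. Iterating $T$ from $0$ gives the bound $\rho^{k-1}$. By [11], the sequence $z^0=0$, $z^{j+1}=\frac{j+1}{j+2}T(z^j)$ satisfies $\|z^j-T(z^j)\|\le2\|z^*\|/(j+1)$, which gives $1/k$. ∎

From now on $K$ is strictly lower triangular. A *forward pass*, with data a diagonal matrix $B$ and a vector $\bar f$, computes $f$ and $Kf$ from
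$$f=BKf+\bar f\tag{7}$$
by forward substitution. A *backward pass* does the same for $K^T$ by backward substitution.

**Lemma 2.3.** *One pass suffices to answer a call. Given $\bar z$, one forward pass computes $b$. Given also $x$, one forward pass computes $x-(Mx+b)$ in the form $Kf+\bar z$.*

*Proof.* The matrix in (3) is triangular with diagonal $D_1+D_2$, so its singularity does not depend on $K$. For $M'=M$, put $f=d+Md$. Then $d=(f+Kf)/2$, $Md=(f-Kf)/2$, and (3) becomes
$$(D_1+D_2)f+(D_1-D_2)Kf=2r,$$
which has the form (7). For $M'=M^T$ replace $K$ by $K^T$. For the other assertions take $B=-I$, with $\bar f=-\bar z$ and $\bar f=2x-\bar z$, respectively. ∎

## 3 A Family of Layered Problems.

In this section we construct the random problems and locate their solutions.

Let $C_1\ge1$ be the absolute constant of Lemma 8.2, and set $A=100C_1^2$. Let $C_0$ be a sufficiently large absolute constant. It is chosen last, and the constants $c$, $C$, and $O(\cdot)$ do not depend on it, except in Section 6.

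Take positive integers $n,k,p,q,J$ and reals $\tau>0$, $\rho\in(0,1]$. Set
$$m=pq,\quad N=kJ+1,\quad\ell=C_0\log n,\quad\eta=\exp(-\ell),\quad\sigma=\sqrt{q\tau\ell},$$
and assume that
$$(N+1)m\le n,\quad q\ge C_0\ell,\quad\sigma\le1/C_0,\quad p\tau\ge C_0k\ell,\quad\sigma^{J-1}\le\tau.\tag{8}$$
These conditions imply
$$k\ell+m\tau^2\le2p\tau/C_0,\qquad k\le m\tau\le m/C_0,\qquad\eta\le1/m\le\tau.\tag{9}$$

Split the coordinates of $\mathbb R^m$ into $p$ groups of size $q$. A *pattern* is a vector $s$ with exactly one non-zero entry in each group, equal to $\pm p^{-1/2}$. Define
$$P=I-ee^T/m,\qquad\gamma=\sqrt{1-1/q},\qquad\hat s=\frac{P|s|}{\gamma}=\frac1\gamma\Big(|s|-\frac{e}{q\sqrt p}\Big).$$
Both $s$ and $\hat s$ are unit vectors.

Draw independent uniform patterns $s_0,\dots,s_{N+1}$. Given these, draw independent orthogonal matrices $Q_1,\dots,Q_{N+1}$, called *links*, where $Q_t$ has the Haar law conditioned on
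$$\|Q_t\hat s_{t-1}-s_t\|\le\eta.\tag{10}$$
The last link is never used in the problem and serves only to make the notation uniform.

Divide the first $(N+1)m$ coordinates of $\mathbb R^n$ into *layers* $0,\dots,N$ of size $m$. Define
$$(Kf)_t=\rho\,Q_tPf_{t-1}\quad(1\le t\le N),\qquad\bar z_0=s_0/\sqrt{N+1},\tag{11}$$
with all other components of $Kf$ and $\bar z$ equal to zero. Our problem is given by (4).

The equation $z=T(z)$ determines a unique $z^*$, layer by layer, and $\|z_t^*\|\le\|\bar z_0\|$. Hence the problem belongs to $\mathcal C_n(\rho)$. Since $K^{N+1}=0$, we also have $\|M\|\le2N+1$.

As $Ke=0$, the pair
$$x^0=e+\bar z/2,\qquad y^0=e-\bar z/2\tag{12}$$
is positive and feasible, and its vector of products $(x_i^0y_i^0)_i$ is within $1/4$ of $e$. We give this pair to the method.

The next lemma shows that the solution follows the patterns up to the last layer.

**Lemma 3.1.** *Let $\tilde z_t=\sqrt{N+1}\,(\rho\gamma)^{-t}z_t^*$. With probability at least $1-n^{-3}$, we have $\|\tilde z_N-s_N\|\le1/4$.*

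*Proof.* Write $P|\tilde z_t|/\gamma=\phi_t\hat s_t+d_t$ with $d_t\perp\hat s_t$. Then $\phi_0=1$, $d_0=0$, and
$$\tilde z_t=\phi_{t-1}Q_t\hat s_{t-1}+\|d_{t-1}\|\,\xi.$$
Given the patterns, the earlier links, and $Q_t\hat s_{t-1}$, the vector $\xi$ can be taken uniform on the unit sphere of a hyperplane. Let $\xi'$ be its restriction to the support of $s_t$.

Realize $\xi$ by projecting and normalizing $g\sim\mathcal N(0,I/m)$. We have $\mathbb E\|P|g|\|^2\le1-2/\pi<0.61^2$, and the restriction of $g$ to the support has mean squared norm $1/q$. By Gaussian concentration, outside an event of probability $C\exp(-cm)$ we have $\|\xi-g\|\le0.01$ and
$$\|P|\xi|\|+2\|\xi'\|\le0.7.$$
By (8), this holds for all $t$ with probability at least $1-n^{-3}$.

For $a,a'\ge0$, the vector $|as_t+a'\xi|-a|s_t|-a'|\xi|$ has norm at most $2a'\|\xi'\|$. Thus, if $\phi_{t-1}\in[0,2]$, (10) gives
$$\|(\phi_t-\phi_{t-1})\hat s_t+d_t\|\le\tfrac34\|d_{t-1}\|+3\eta.$$
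By induction, $\|d_t\|\le12\eta$ and $|\phi_t-1|\le12t\eta$. Hence $\|\tilde z_N-s_N\|\le(12N+14)\eta\le1/4$. ∎

## 4 Queries and a Change of Measure.

In this section we bound what $k$ adaptive passes reveal about one pattern.

A pass applies each $Q_t$, or each $Q_t^T$, to one vector. Let $V_t$ be the subspace on which $Q_t$ is known from the previous applications, and let $U_t=Q_tV_t$.

When $Q_t$ is applied to a vector, we call its normalized component orthogonal to $V_t$ a *forward query*. *Backward queries* are defined likewise for $Q_t^T$ and $U_t$. A zero component gives the zero query, and all queries to link $N+1$ are zero.

The *loads* of link $t$ are the non-decreasing quantities
$$\alpha_t=\sum_{\text{forward queries }v}\langle v,\hat s_{t-1}\rangle^2,\qquad\beta_t=\sum_{\text{backward queries }u}\langle u,s_t\rangle^2.$$
The non-zero backward queries and forward answers form an orthonormal basis of $U_t$. Hence, by (10),
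$$\|\Pi_{U_t}s_t\|\le\sqrt{\alpha_t}+\sqrt{\beta_t}+\eta.\tag{13}$$

We use two standard facts. First, after adaptive queries, independent Haar matrices remain independent, and each is uniform among the orthogonal matrices consistent with its answers. This follows by induction from invariance and is the conditioning technique used, for example, in [15]. Second, if $\xi$ is uniform on the unit sphere of a $d$-dimensional subspace and $\|a\|\le1$, then
$$\mathbb E\exp(\theta\langle\xi,a\rangle)\le\exp\Big(\frac{\theta^2}{2d}\Big),\qquad\mathbb E\exp\Big(\frac{d-1}2\langle\xi,a\rangle^2\Big)\le\sqrt d.\tag{14}$$
The second inequality follows from the first by averaging over $\theta\sim\mathcal N(0,d-1)$.

Fix $t\in\{1,\dots,N\}$. Condition on the seed, on all patterns except $s=s_t$, and on all links except $Q_t$ and $Q_{t+1}$. Set
$$(O_1,a_1,h_1)=(Q_t,\hat s_{t-1},s),\qquad(O_2,a_2,h_2)=(Q_{t+1}^T,s_{t+1},\hat s).$$
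The vectors $a_j$ are now fixed and $s$ is uniform. Given $s$, the $O_j$ are independent Haar matrices conditioned on $\|O_ja_j-h_j\|\le\eta$.

The *history* consists of the queries to these two links and their answers. It determines the next such query. At the start of a pass it also determines the data of that pass.

Each query to $O_j$ produces a pair $(v_i,u_i)$ with $O_jv_i=u_i$. We call the query *direct* if $v_i$ was chosen and *inverse* if $u_i$ was chosen. The number
$$\lambda_i=\langle v_i,a_j\rangle=\langle u_i,O_ja_j\rangle$$
is determined by the history. The loads correspond as follows.

| | $\sum_{\rm direct}\lambda_i^2$ | $\sum_{\rm inverse}\langle u_i,h_j\rangle^2$ |
|---|---|---|
| $j=1$ | $\alpha_t$ | $\beta_t$ |
| $j=2$ | $\beta_{t+1}$ | $\alpha_{t+1}$ |

Summing over the queries made so far to $O_j$, define
$$W_j=\sum\lambda_iu_i,\qquad w_j^0=\sum_{\rm direct}\lambda_iu_i.$$
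Thus $W_j$ is the projection of $O_ja_j$ on the span of the $u_i$. If the four loads in the table are at most $A\tau$, then
$$\|W_1\|^2\le4A\tau,\qquad\|W_2\|^2\le4A\tau.\tag{15}$$
While (15) holds, define also
$$w_j=w_j^0+\sum_{\rm direct}\frac{\lambda_i^2\,W_j^{(i)}}{1-\|W_j^{(i)}\|^2},$$
where $W_j^{(i)}$ is the value of $W_j$ before query $i$. Then
$$\|w_j\|=O(\sqrt\tau),\qquad\|w_j-w_j^0\|=O(\tau^{3/2}).\tag{16}$$

A *test vector* is a coordinate vector or the normalized indicator of a group. We call $w\in\mathbb R^m$ *flat* if $|\langle w,f\rangle|\le\sqrt{\tau\ell/m}$ for every test vector $f$.

**Lemma 4.1.** *With probability at least $1-n^{-3}$, the vectors $w_1,w_2$ are flat whenever (15) holds.*

*Proof.* Condition further on $s$, $O_1a_1$, and $O_2a_2$. The answer to a direct query is
$$u_i=\lambda_i\frac{O_ja_j-W_j^{(i)}}{1-\|W_j^{(i)}\|^2}+\xi_i.$$
Given the past, $\lambda_i$ is fixed and $\xi_i$ is uniform on a centered sphere of radius at most one, in a subspace of dimension at least $m/2$. Consequently,
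$$w_j=O(\tau)\,O_ja_j+\sum_{\rm direct}\lambda_i\xi_i.$$

For a test vector $f$ we have $|\langle O_ja_j,f\rangle|\le p^{-1/2}+\eta$. The first term therefore contributes $O(\tau/\sqrt p)$ to $\langle w_j,f\rangle$, which is at most $\frac12\sqrt{\tau\ell/m}$ by (8).

By (14), the process $\exp\big(\theta\sum\lambda_i\langle\xi_i,f\rangle-\theta^2\sum\lambda_i^2/m\big)$, with sums over direct queries, is a supermartingale. Apply its maximal inequality with the best $\theta$. The probability that the second term ever contributes more than $\frac12\sqrt{\tau\ell/m}$ in modulus, while (15) holds, is at most $2\exp(-\ell/(64A))$. Summing over $j$ and the at most $2m$ test vectors proves the lemma. ∎

For flat $w,w'$, let $\mu_{w,w'}$ be the law on patterns whose density with respect to the uniform law is
$$\exp\big(m\langle w,s\rangle+m\langle w',\hat s\rangle\big)/Z(w,w'),\tag{17}$$
where $Z(w,w')$ is the normalizing constant. Under this law the groups are independent.

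Let $\mathcal G_\nu$ be the set of histories of $\nu\le2k$ queries for which (15) holds and $w_1,w_2$ are flat. The next result transfers tail bounds from (17) to the actual process.

**Proposition 4.2.** *Let $\varphi\ge0$ be a measurable function of $s$ and of the history of the first $\nu$ queries. Then*
$$\mathbb E[\mathbf 1_{\mathcal G_\nu}\varphi]\le\exp(Cp\tau/C_0)\,\sup_{\mathcal G_\nu}\ \mathbb E_{s\sim\mu_{w_1,w_2}}\varphi.$$

*Proof.* Let $\mathbb P_0$ be the law under which $s$ is uniform and $O_1,O_2$ are Haar, all independent. Let $\kappa$ be the uniform measure of the set of unit vectors within $\eta$ of a given unit vector. Then
$$\mathbb E[\mathbf 1_{\mathcal G_\nu}\varphi]=\mathbb E_0[\mathbf 1_{\mathcal G_\nu}\varphi\Lambda_1\Lambda_2],\qquad\Lambda_j=\kappa^{-1}\mathbb P_0\big(\|O_ja_j-h_j\|\le\eta\mid\text{history},s\big).$$

We first bound $\Lambda_j$. Consider a cap of the unit sphere of $\mathbb R^d$, smaller than a hemisphere, whose boundary has radius $r\le1/2$. Projection on its base shows that its measure lies between $r^{d-1}/(2d)$ and $r^{d-1}$. In particular $\kappa\ge\eta^{m-1}/(4m)$.

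Let $H_j$ be the span of the $u_i$ belonging to $O_j$. Under $\mathbb P_0$, given the history, $O_ja_j-W_j$ is uniform on the sphere of radius $(1-\|W_j\|^2)^{1/2}$ in $H_j^\perp$. Thus $\Lambda_j=0$ unless
$$\|\Pi_{H_j}h_j-W_j\|\le\eta.\tag{18}$$
Since $\dim H_j\le k$, on $\mathcal G_\nu$ we also have
$$\Lambda_j\le4m\eta^{-k}(1-\|W_j\|^2)^{-m/2}\le\exp\Big(\frac m2\|W_j\|^2+O(k\ell+m\tau^2)\Big).$$

As $w_j\in H_j$, relations (16) and (18) imply $\langle w_j,h_j\rangle=\|w_j^0\|^2+O(\tau^2+\eta)$. Using (9), we obtain
$$\Lambda_1\Lambda_2\le\exp(Cp\tau/C_0)\,\exp\big(m\langle w_1,h_1\rangle+m\langle w_2,h_2\rangle\big)\,\Gamma,$$
where, with sums over both links,
$$\Gamma=\exp\Big(\frac m2\sum_{\rm inverse}\lambda_i^2-\frac m2\sum_{\rm direct}\lambda_i^2\Big).$$
Under $\mathbb P_0$ the pattern is independent of the history. After integrating over it, we are left to bound $\mathbb E_0[\mathbf 1_{\mathcal G_\nu}Z(w_1,w_2)\Gamma]$.

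By Lemma 8.1, the means of $h_1,h_2$ under $\mu_{w_1,w_2}$ have norm $O(\sqrt\tau)$. Jensen's inequality and (16) then give
$$Z(w_1,w_2)\le\exp(O(m\tau^2))\,Z(w_1^0,w_2^0).$$
Moreover,
$$\mathbb E_0[\mathbf 1_{\mathcal G_\nu}Z(w_1^0,w_2^0)\Gamma]=\mathbb E_0\Big[\mathbf 1_{\mathcal G_\nu}\prod_{i\le\nu}\psi_i\Big].$$
Here $\psi_i=\exp(m\lambda_i\langle u_i,h_j\rangle-m\lambda_i^2/2)$ for a direct query to $O_j$, and $\psi_i=\exp(m\lambda_i^2/2)$ for an inverse query.

Under $\mathbb P_0$, given $s$ and the past, the answer to a non-zero query is uniform on a unit sphere in dimension $d\ge m-k$. We have $m^2/(2d)\le m/2+k$ and $m-2k\le d-1$. The two inequalities in (14) therefore show that $\psi_i\exp(-k\lambda_i^2)$ has conditional mean at most $\sqrt m$ for both kinds of query.

On $\mathcal G_\nu$ we have $\sum\lambda_i^2\le1$. Hence the last expectation is at most $\exp(k)\,m^k\le\exp(k\ell)$, and (9) completes the proof. ∎

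## 5 The Progress of a Pass.

In this section we prove that a pass advances through at most $J$ layers. We keep the notation of Section 4.

The first lemma shows that weak information about a layer cannot be amplified. Its conclusion is stronger than its hypothesis by the factor $A$.

**Lemma 5.1.** *Take $1\le t\le N$. With probability at least $1-2n^{-3}$, after every query,*
$$\max\{\alpha_t,\beta_{t+1}\}\le A\tau\quad\Longrightarrow\quad\max\{\beta_t,\alpha_{t+1}\}\le\tau.$$

*Proof.* Suppose that the implication fails and that the conclusion of Lemma 4.1 holds. Let query $\nu+1$ be the first to make $\beta_t$ or $\alpha_{t+1}$ exceed $\tau$. It is an inverse query to some $O_j$. Before it, all four loads are at most $A\tau$, so the history lies in $\mathcal G_\nu$.

Let $H$ be the span of the inverse queries to $O_j$, including query $\nu+1$. Then
$$\|\Pi_Hh_j\|>\sqrt\tau.\tag{19}$$
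The subspace $H$ is determined by the history of the first $\nu$ queries. It has dimension at most $k$ and is orthogonal to $w_j^0$. For $\mu=\mu_{w_1,w_2}$, Lemma 8.1 ii) and (16) give
$$\|\Pi_H\mathbb E_\mu h_j\|\le\|\mathbb E_\mu h_j-w_j\|+\|w_j-w_j^0\|\le\sqrt\tau/2.$$
By Lemma 8.1 iii), event (19) has $\mu$-probability at most $\exp(-p\tau/100)$. Proposition 4.2 and a sum over $\nu$ bound the probability in question by
$$2k\exp(Cp\tau/C_0-p\tau/100)\le n^{-3}.$$
Adding the exceptional probability of Lemma 4.1 ends the proof. ∎

The second lemma shows that a strong signal is attenuated when it crosses a layer about which little was known at the start of the pass.

**Lemma 5.2.** *Take $1\le t<N$. With probability at least $1-2n^{-3}$, the following holds for every forward pass at whose start the loads of links $t$ and $t+1$ are at most $\tau$. Its queries $v$ to link $t$ and $v'$ to link $t+1$ satisfy*
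$$|\langle v',\hat s_t\rangle|\le4C_1\big(\sigma|\langle v,\hat s_{t-1}\rangle|+\sqrt\tau\big).\tag{20}$$

*Proof.* Fix a pass. All subspaces and the history below refer to its start. The history determines $v$ and the data $B,\bar f$ of (7). Let $B_t$ be the block of $B$ in layer $t$, and set
$$F=B_tU_t+V_{t+1}+\operatorname{span}\{\bar f_t,e\},\qquad u=Q_tv.$$
Then $\dim F\le2k$. Link $t+1$ is applied to $P(\rho B_tQ_tPf_{t-1}+\bar f_t)$, so
$$v'\in F+\operatorname{span}\{B_tu\}.\tag{21}$$

Assume first that $v\ne0$, and let $H=U_t+\operatorname{span}\{s\}$. Given $s$ and the history, the law of $u$ is invariant under the orthogonal maps that fix $H$ pointwise. Also, $u\notin H$ almost surely. Take an independent $g'\sim\mathcal N(0,I/m)$ and define
$$g=\Pi_Hg'+\|\Pi_{H^\perp}g'\|\,\frac{\Pi_{H^\perp}u}{\|\Pi_{H^\perp}u\|}.$$
Then $g\sim\mathcal N(0,I/m)$ is independent of $s$ and the history, and
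$$u\in\omega_1s+\omega_2g+U_t$$
for some scalars $\omega_1,\omega_2$.

Let $s^\perp=s-\Pi_{U_t}s$. By (13), $\|s^\perp\|^2\ge1/2$. Outside an event of probability $C\exp(-cm\tau)$ we have $\|g\|\le2$ and $|\langle g,s^\perp\rangle|\le\sqrt\tau$. Since $u$ is a unit vector orthogonal to $U_t$, it follows that $|\omega_1|+|\omega_2|\ge1/2$. Taking the inner product with $s^\perp$ and using (10), we get
$$|\omega_1|\le2\big(|\langle v,\hat s_{t-1}\rangle|+\eta+|\omega_2|\sqrt\tau\big).$$
Therefore,
$$\frac{|\omega_1|}{|\omega_1|+|\omega_2|}\le4|\langle v,\hat s_{t-1}\rangle|+6\sqrt\tau.\tag{22}$$

If $v=0$, take $g=g'$ and $(\omega_1,\omega_2)=(0,1)$. In both cases (22) holds and, by (21),
$$v'\in F+\operatorname{span}\{B_t(\omega_1s+\omega_2g)\}.$$
Thus (20) follows from (22) whenever the conclusion of Lemma 8.2 holds for $B_t$ and $F$.

Outside the exceptional event of Lemma 4.1, the hypothesis on the loads places the history in $\mathcal G_\nu$ and gives $\|w_1\|,\|w_2\|\le2\sqrt\tau$. On histories with these properties, let $\varphi$ be the probability over $g$ that the conclusion of Lemma 8.2 fails. Set $\varphi=0$ on the others. That lemma and Proposition 4.2 bound the mean of $\varphi$ by $C\exp(Cp\tau/C_0-cp\tau)$. Summing over the $k$ passes and using (8) ends the proof. ∎

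**Theorem 5.3.** *With probability at least $1-4Nn^{-3}$, for every $j\le k$, the loads of all links $t\ge jJ+1$ are at most $\tau$ after $j$ passes.*

*Proof.* Assume the conclusions of Lemmas 5.1 and 5.2 for all $t$. The assertion is trivial for $j=0$. Suppose that it holds for some $j<k$, and set $t^*=(j+1)J$.

We claim that $\alpha_{t^*}\le A\tau$ after the next pass. A backward pass does not change this load. In a forward pass, apply (20) for $t=jJ+1,\dots,t^*-1$. Since $4C_1\sigma\le\sqrt\sigma\le1/2$, the query $v$ to link $t^*$ satisfies
$$|\langle v,\hat s_{t^*-1}\rangle|\le\sigma^{(J-1)/2}+8C_1\sqrt\tau\le9C_1\sqrt\tau.$$
Hence $\alpha_{t^*}\le\tau+81C_1^2\tau\le A\tau$.

Now suppose that one of the loads $\beta_t,\alpha_{t+1}$, with $t^*\le t\le N$, exceeds $\tau$ during this pass. Consider the first query at which this happens, and the corresponding $t$. A query changes only one load, so at that moment $\alpha_t\le A\tau$ and $\beta_{t+1}\le\tau$. This contradicts Lemma 5.1 and completes the induction. ∎

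## 6 Lower Complexity Bounds.

In this section we convert Theorem 5.3 into a bound on the residual and then choose the parameters. The method is always allowed to use the starting pair (12). Probabilities refer to both the problem and the seed.

**Proposition 6.1.** *Assume (8). On the random problem (11), the output $x$ of any Newton-type method making at most $k-2$ calls satisfies*
$$R(x)\ge\frac{\rho^N\exp(-N/q)}{4(N+1)}$$
*with probability at least $1-1/n$.*

*Proof.* By Lemma 2.3, $k$ passes compute $b$, answer the calls, and finally compute $z=x-(Mx+b)$ as $Kf+\bar z$. After the last pass $z_N\in U_N$, by (11).

With probability at least $1-1/n$, the conclusions of Lemma 3.1 and Theorem 5.3 both hold. Then (13) gives $\|\Pi_{U_N}s_N\|\le3\sqrt\tau\le1/4$. Thus $\tilde z_N$ is at distance at least $1/2$ from $U_N$, and
$$\|z_N-z_N^*\|\ge\frac{(\rho\gamma)^N}{2\sqrt{N+1}}.$$

Let $r=\min(x,Mx+b)$. By (5) and (6), $z=K(|z|+2r)+\bar z$. Hence $z_0=z_0^*$ and
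$$\|z_t-z_t^*\|\le\|z_{t-1}-z_{t-1}^*\|+2\|r_{t-1}\|.$$
Summation gives $\|z_N-z_N^*\|\le2\sqrt N\,R(x)$. The result follows from the two bounds and $\gamma^N\ge\exp(-N/q)$. ∎

Our first main result bounds the complexity in terms of the dimension.

**Theorem 6.2.** *There are absolute constants $c_*>0$ and $n_*$ with the following property. Let $n\ge n_*$ and*
$$\log n\le\log(1/\epsilon)\le\sqrt n/\log^3n.$$
*There is a distribution on problems in $\mathcal C_n(1)$, each with a unique solution and $\|M\|\le n$, on which any Newton-type method making at most*
$$c_*\,\frac{n^{1/4}\sqrt{\log(1/\epsilon)}}{\log^{5/4}n}$$
*calls returns an $\epsilon$-solution with probability at most $1/n$.*

*Proof.* Let $L=\log(1/\epsilon)$ and $\rho=1$. Choose
$$k=\Big\lfloor\frac{c_*n^{1/4}L^{1/2}}{\log^{5/4}n}\Big\rfloor+2,\qquad J=1+\lceil\log n\rceil,\qquad q=\Big\lceil\frac{7N}L\Big\rceil,$$
$$\tau=\frac1{C_0^2q\ell},\qquad p=\Big\lceil\frac{C_0k\ell}\tau\Big\rceil.$$

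We verify (8). By construction, $\sigma=1/C_0$ and $p\tau\ge C_0k\ell$. The upper bound on $L$ gives $q\ge c_*\log^{5/4}n\ge C_0\ell$ for large $n$. Next,
$$(N+1)m=O(Nq^2k\log^2n)=O(k^4L^{-2}\log^5n),$$
which is at most $n$ if $c_*$ is small and $n$ is large. Finally, $\sigma^{J-1}\le1/n\le1/p\le\tau$.

For large $n$ we have $8(N+1)\le n^{1/4}L^{1/2}\le\exp(L/3)$. Proposition 6.1 therefore gives, with probability at least $1-1/n$,
$$R(x)\ge2\exp(-L/7-L/3)>2\sqrt\epsilon.$$
By (2), the output is then not an $\epsilon$-solution. ∎

Our second main result applies when the number of calls is polynomially smaller than $n^{1/4}$.

**Theorem 6.3.** *For each $\delta\in(0,1/4)$ there are constants $C_\delta$ and $n_\delta$ with the following property. Let $n\ge n_\delta$, let $k_0$ be an integer with $1\le k_0\le n^{1/4-\delta}$, and let $\rho\in(0,1]$. There is a distribution on $\mathcal C_n(\rho)$ on which the output of any Newton-type method making at most $k_0$ calls satisfies*
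$$R(x)\ge\frac{\rho^{\,C_\delta k_0}}{C_\delta k_0}$$
*with probability at least $1-1/n$.*

*Proof.* Choose
$$k=k_0+2,\quad J=1+\lceil1/\delta\rceil,\quad q=\lceil C_0\ell\rceil N,\quad\tau=\frac{n^{-2\delta}}{q\ell},\quad p=\Big\lceil\frac{C_0k\ell}\tau\Big\rceil.$$
Then $\sigma=n^{-\delta}$ and, for large $n$,
$$(N+1)m=O(J^3k^4n^{2\delta}\log^4n)\le n.$$
Also $\sigma^{J-1}\le1/n\le\tau$, so (8) holds. Since $\exp(-N/q)\ge1/2$ and $N+1\le5Jk_0$, Proposition 6.1 gives the result with $C_\delta=40J$. ∎

For $\rho=1$, Theorem 6.3 and Proposition 2.2 show that the best worst-case residual in this range is of order $1/k_0$. For $\rho<1$, once $\rho^{k_0}\le1/k_0$, they show that the linear rate of the splitting method is optimal up to constant factors, one of them in the exponent. These constants depend only on $\delta$.

## 7 Conclusions.

We proved that randomized methods based on diagonally modified linear systems need, in the worst case, polynomially many systems to solve the LMCP to accuracy $1/n$. Up to $n^{1/4-\delta}$ systems, their optimal rate is attained, within constants depending on $\delta$, by a deterministic proximal method with a fixed matrix. A worst-case advantage in rate for interior or hybrid steps can therefore appear only beyond that range.

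The results have three limitations. They do not determine the optimal exponent of $n$. The hard matrices are neither symmetric nor skew-symmetric, so no bound for linear or convex quadratic programming is claimed. Finally, the bounds count calls in the sense of Definition 2.1: they do not cover systems that mix $M$ and $M^T$, or algorithms that read the whole matrix at no cost.

## 8 Appendix

In this section we prove the two properties of the laws (17) used above. The proofs depend only on (8) and do not involve the constant $A$.

**Lemma 8.1.** *Let $w,w'$ be flat and let $s\sim\mu_{w,w'}$. Then*

i) *each coordinate is in the support of $s$ with probability in $[1/(2q),2/q]$; given the support, the signs are independent, with means of modulus at most $\sigma$;*

ii) $\|\mathbb Es-w\|+\|\mathbb E\hat s-w'\|\le CC_0^{-1/2}\big(\|w\|+\|w'\|+\sqrt\tau\big)$;

iii) *for $h\in\{s,\hat s\}$ and any fixed subspace $H$ with $\dim H\le3k$,*
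$$\mathbb P\big(\|\Pi_H(h-\mathbb Eh)\|>\sqrt\tau/2\big)\le\exp(-p\tau/100).$$

*Proof.* Set $\theta=mw/\sqrt p$ and $\theta'=mw'/(\gamma\sqrt p)$. Flatness gives $|\theta_i|\le\sigma$ and $|\theta_i'|\le2\sigma$. Within a group, position $i$ with sign $\pm$ has weight $\exp(\pm\theta_i+\theta_i')$. Thus position $i$ has probability $\pi_i$ proportional to $\cosh(\theta_i)\exp(\theta_i')$, and its sign has conditional mean $\tanh\theta_i$. This proves i).

Let a bar denote averaging within groups, and put $a=|\theta|+|\theta'|$. Taylor expansion gives
$$q\pi_i=1+\theta_i'-\bar\theta_i'+O\big(\sigma(a_i+\bar a_i)\big).$$
Therefore $\mathbb Es_i=\pi_i\tanh(\theta_i)/\sqrt p=w_i(1+O(\sigma))$. Since $\mathbb E\hat s_i=(q\pi_i-1)/(\gamma q\sqrt p)$, we also get
$$\|\mathbb E\hat s-\gamma^{-2}(w'-\bar w')\|\le C\sigma(\|w\|+\|w'\|).$$
Flatness on the group indicators gives $\|\bar w'\|^2\le p\tau\ell/m\le\tau/C_0$. As $\gamma^{-2}=1+O(1/q)$, item ii) follows.

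For a unit vector $v$, the variable $\langle v,h\rangle$ is a sum of independent terms, one per group $G$. Each ranges in an interval of length at most $2\|v_G\|/(\gamma\sqrt p)$. Hoeffding's inequality gives
$$\mathbb P\big(\langle v,h-\mathbb Eh\rangle>\sqrt\tau/4\big)\le\exp(-p\tau/64).$$
The unit sphere of $H$ has a $1/2$-net with at most $5^{3k}$ points. A union bound and (8) give iii). ∎

The last lemma states that a fixed diagonal matrix cannot turn a pattern into its modulus. No bound on the entries of the matrix is required.

**Lemma 8.2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $w,w'$ be flat, with norms at most $2\sqrt\tau$. Fix a diagonal matrix $B$ and a subspace $F\subset\mathbb R^m$ with $\dim F\le2k$. Let $s\sim\mu_{w,w'}$ and $g\sim\mathcal N(0,I/m)$ be independent. With probability at least $1-C\exp(-cp\tau)$, for all $(\omega_1,\omega_2)\ne0$ and all $v\in F+\operatorname{span}\{B(\omega_1s+\omega_2g)\}$,*
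$$|\langle v,\hat s\rangle|\le C_1\Big(\sigma\frac{|\omega_1|}{|\omega_1|+|\omega_2|}+\sqrt\tau\Big)\|v\|.$$

*Proof.* Each probabilistic assertion below fails with probability at most $C\exp(-cp\tau)$. By Lemma 8.1, any subspace $H$ independent of $s$, with $\dim H\le3k$, satisfies
$$\|\Pi_Hs\|\le4\sqrt\tau,\qquad\|\Pi_H\hat s\|\le4\sqrt\tau.\tag{23}$$

Let $\mathcal I$ index the $\lceil256m\tau\rceil$ largest values $|B_{ii}|$, and let $\theta$ be the smallest of these values. Set
$$F'=F+\operatorname{span}\{Bg\}+\mathbb R^{\mathcal I},$$
where $\mathbb R^{\mathcal I}$ is the coordinate subspace. By Lemma 8.1 i) and Chernoff's inequality, $\mathcal I$ contains $O(p\tau)$ points of the support of $s$. Hence $\|\hat s_{\mathcal I}\|=O(\sqrt\tau)$. The orthogonal complement of $\mathbb R^{\mathcal I}$ in $F'$ has dimension at most $3k$, so (23) gives
$$\|\Pi_{F'}\hat s\|\le C\sqrt\tau.\tag{24}$$
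If $\theta=0$, then $v\in F'$ and the result follows. Assume from now on that $\theta>0$.

Let $D$ be diagonal, with $D_{ii}=\theta/|B_{ii}|$ on $\mathcal I$ and $D_{ii}=1$ elsewhere. Define
$$\bar B=DB,\qquad S^2=\frac1m\sum_i\bar B_{ii}^2,\qquad Y=\bar Bs.$$
Then $\|D\|\le1$, $\|\bar B\|=\theta$, and $S^2\ge256\tau\theta^2$.

The variable $\|Y\|^2$ is a sum of independent terms in $[0,\theta^2/p]$, with mean in $[S^2/2,2S^2]$. Chernoff's inequality gives
$$S/2\le\|Y\|\le2S.\tag{25}$$
On the support of $s$, the entries of $\hat s$ equal $\gamma/\sqrt p$. Hence
$$\langle Y,\hat s\rangle=\frac\gamma p\sum_{i\in\operatorname{supp}s}\bar B_{ii}\operatorname{sign}(s_i).$$
Given the support, the mean of this expression has modulus at most $\sigma\|Y\|$. By Hoeffding's inequality, its deviation from that mean is at most $\sqrt\tau\|Y\|$. As $\sqrt\tau\le\sigma$, we obtain
$$|\langle Y,\hat s\rangle|\le4\sigma S.\tag{26}$$

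Next we exclude cancellation among the terms of $v$. Let $H_1=DF+\operatorname{span}\{\bar Bg\}$. Applying (23) to $\bar BH_1$ gives
$$\|\Pi_{H_1}Y\|\le\theta\|\Pi_{\bar BH_1}s\|\le4\theta\sqrt\tau\le S/4.$$
By (25), the distance from $Y$ to $H_1$ is at least $S/4$.

Let $H_2=DF+\operatorname{span}\{Y\}$. Given $s$, the distance from $\bar Bg$ to $H_2$ is a $\theta$-Lipschitz function of $g$. Its mean square is at least $S^2-3k\theta^2/m\ge0.9S^2$, and its variance is at most $\theta^2/m\le S^2/256$. By Gaussian concentration, this distance is also at least $S/4$.

Write $v=B(a_1s+a_2g)+f$, with $f\in F$ and $(a_1,a_2)$ a multiple of $(\omega_1,\omega_2)$. The two distance bounds give
$$\|v\|\ge\|Dv\|\ge\frac S4\max\{|a_1|,|a_2|\},\qquad\text{so}\qquad|a_1|S\le\frac{8|\omega_1|}{|\omega_1|+|\omega_2|}\|v\|.$$
Finally, $v-a_1Y\in F'$. Relations (24), (25), and (26) yield
$$|\langle v,\hat s\rangle|\le4\sigma|a_1|S+C\sqrt\tau\big(\|v\|+2|a_1|S\big).$$
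Substituting the bound on $|a_1|S$ proves the lemma. ∎
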